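# CONSTRAINED OPTIMIZATION WITH TOLERANCE: UNCOMPUTABLE INFIMA FOR A LINEAR SCHRÖDINGER SYSTEM AND A LINEAR HYPERBOLIC SYSTEM

Claude

*Autonomous unpublished manuscript*

*Summary.* The discretized exterior penalty method is known to converge to the infimum of a problem with tolerance if the mesh is refined fast enough relative to the penalty parameter. It is shown that every computable rate of refinement can be too slow. The problems considered have a linear state equation with constant coefficients on a torus, and time horizon 1. The control is the initial state, with values in a box, and the cost and the constraints are integrals of nonconvex polynomials with rational coefficients. For a fixed, sufficiently large number of uncoupled Schrödinger equations on the circle, the infima are exactly the finite lower limits of computable sequences of rationals. Hence there is a single problem to whose infimum no algorithm converges. For one symmetric hyperbolic system of seven complex equations in three space variables, no algorithm computes the infimum from the data with error at most 1/3, even if the box is the only constraint and the integrands are convex and quadratic in the state. The first result rests on the negative solution of Hilbert's tenth problem, the second on a theorem of Bowen, Chapman and Vidick on non-local games.

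*Keywords:* problems with tolerance, penalty functions, stability condition, computability, Schrödinger equation, hyperbolic systems, non-local games.

*AMS Classification:* 49M25, 49J45, 03D78, 35Q41, 35L45.

## 1. MOTIVATION AND DEFINITIONS

T. Roubíček [13] replaced exact constraints by their neighbourhoods and proved, under very weak assumptions, that the exterior penalty method approximates the resulting infimum. Convergence survives discretization if the mesh level $k$ and the penalty parameter $r$ obey a stability condition $k\ge\varkappa(r)$; see [13; Theorem 4.3]. The proof does not say what $\varkappa$ is. A power function is obtained in [13; Example 4.1] for Hölder continuous data, but under a hypothesis that makes the set of controls precompact in norm and so excludes oscillations. We ask whether $\varkappa$, and the error estimates behind it, can be found without such compactness. We have two aims.

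The first is to determine the possible infima for a concrete class of control problems, governed by free Schrödinger equations on the circle (Theorem 3.1). It turns out that there is one problem, given by finitely many rational numbers, whose infimum is not the limit of any computable sequence. For this problem no valid $\varkappa$ has a computable majorant, and no adaptive rule or other numerical method converges to the infimum either. The two successive limits $k\to\infty$ and $r\to\infty$ therefore cannot be replaced by one.

The second aim is to show that uncomputability also occurs with finite speed of propagation. Here the arithmetic of the Schrödinger frequencies is not at our disposal. We use diffraction instead, and prove for one hyperbolic system that even the inner limit $k\to\infty$ has no computable error bound (Theorem 3.2). This part depends on the main theorem of the preprint [4], which strengthens the theorem MIP\* = RE of [8].

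Diophantine equations have been used to prove undecidability for differential equations by A. Adler [1], for integer programming by R. G. Jeroslow [7], and for digitized quantum control by D. I. Bondar and A. N. Pechen [3]. In the last two works the decision variables contain unbounded integers. Our controls, domain and horizon are bounded. The uncomputable wave of M. B. Pour-El and I. Richards [11] arises in a norm in which the Cauchy problem is ill posed (cf. [16]), whereas our state operators are computable isometries. The results of [9] concern minimizers of finite-dimensional problems rather than optimal values. Measuring a problem by the number of limits it needs is the viewpoint of A. C. Hansen [6]. We know of no earlier result of our kind for the optimal value of a well-posed linear evolution with bounded controls, domain and horizon.

Let $\mathbb T=\mathbb R/\mathbb Z$, identified with $[0,1)$, and put $e(\theta)=\exp(2\pi i\theta)$. Let $B$ be the square $\{w\in\mathbb C;\ |\mathrm{Re}\,w|\le1,\ |\mathrm{Im}\,w|\le1\}$. The symbol $\|\cdot\|$ denotes $L^2$ norms. Our first state equation is

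$$(\mathbf S)\qquad i\partial_tz_j+\partial_x^2z_j=0,\qquad j=1,\dots,m,\qquad \xi=x\in\mathbb T .$$

The second is the following symmetric hyperbolic system, for which $m=7$ and $\xi=(s,x,y)\in\mathbb T^3$:

$$(\mathbf H)\qquad\begin{cases}\partial_tz_1+\partial_sz_1=0,\quad \partial_tz_2+\partial_yz_2=0,\quad \partial_tz_3+\partial_xz_3=0,\\ \partial_tz_4+\partial_sz_4+\partial_xz_5=0,\quad \partial_tz_5-\partial_sz_5+\partial_xz_4=0,\\ \partial_tz_6+\partial_sz_6+\partial_yz_7=0,\quad \partial_tz_7-\partial_sz_7+\partial_yz_6=0.\end{cases}$$

It consists of three transport equations and two planar wave equations in first-order form. In both cases $X$ is the set of measurable controls $v$ with values in $B^m$, and the state $z$ is the solution with $z(0)=v$. Put $p=4$ for $(\mathbf S)$ and $p=2$ for $(\mathbf H)$.

**Definition 1.1.** *A polynomial functional on $X$ is a functional*

$$v\mapsto\int P(\xi,v(\xi),z(1,\xi))\,d\xi+\int_0^1\!\!\int Q(v(\xi),z(t,\xi))\,d\xi\,dt,$$

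*where $P$ and $Q$ are real polynomials with rational coefficients in the real and imaginary parts of their arguments. Their degrees in $z$ are at most $2$ and $p$, respectively, and the terms of these top degrees have constant coefficients.*

A *polynomial problem* is given by polynomial functionals $f$ and $g=(g_1,\dots,g_d)$. In the notation of [13] it reads

$$(\mathbf P)\quad\begin{cases}\text{minimize } f(v)\text{ on }X\text{ with tolerance}\\ \text{subject to } g(v)\text{ meets }(-\infty,0]^d\text{ with the Euclidean tolerance.}\end{cases}$$

Its infimum is

$$(1.1)\qquad \inf(\mathbf P)=\lim_{\varepsilon\searrow0}\ \inf\{f(v);\ v\in X,\ g_i(v)\le\varepsilon\text{ for all }i\}.$$

As in [13], we always require the sets in (1.1) to be nonempty. Let $X^k$ consist of the controls that are constant on the dyadic cubes of side $2^{-k}$. We denote by $\inf(\mathbf P_r)$ and $\inf(\mathbf P_r^k)$ the infima of $f+r\sum_i\max(g_i,0)$ on $X$ and on $X^k$, respectively.

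**Proposition 1.1.** *Every polynomial functional is bounded on $X$ and Hölder continuous with exponent $2/p$ in the $L^2$ norm, with constants computable from $P$ and $Q$. For positive integers $r,k$, the number $\inf(\mathbf P_r^k)$ can be computed from the data to any accuracy. Moreover,*

$$(1.2)\qquad \inf(\mathbf P)=\lim_{r\to\infty}\ \inf_k\ \inf(\mathbf P_r^k).$$

Proof. Both systems conserve the $L^2$ norm. A component of a solution of $(\mathbf S)$ has the form $\sum_kc_ke(kx)\exp(-4\pi^2ik^2t)$, with time period $1/2\pi$. Two pairs of integers with equal sums and equal sums of squares coincide up to order. By Zygmund's argument [18], the mean of $|z_j|^4$ over a period is therefore

$$(1.3)\qquad 2\Big(\sum|c_k|^2\Big)^2-\sum|c_k|^4 .$$

So in both cases $v\mapsto z$ is bounded from $L^2$ to space-time $L^p$. The terms of top degree in $z$ are thus Lipschitz continuous on $X$. For the other terms use Hölder's inequality and $\|v-v'\|_{L^p}\le \mathrm{const}\,\|v-v'\|^{2/p}$ on $X$.

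At a step function with rational values, a polynomial functional can be evaluated to any accuracy by truncating the Fourier series of $z$. As $X^k$ is a finite-dimensional box and the modulus of continuity is known, a finite search approximates $\inf(\mathbf P^k_r)$. The union of the sets $X^k$ is dense in $X$, whence $\inf_k\inf(\mathbf P_r^k)=\inf(\mathbf P_r)$. Now (1.2) follows from [13; Theorem 4.1], which states that $\inf(\mathbf P_r)\to\inf(\mathbf P)$. □

The hypotheses of [13; Theorem 4.3] hold as well. Thus every polynomial problem has a function $\varkappa$ such that

$$(1.4)\qquad \inf(\mathbf P^k_r)\to\inf(\mathbf P)\quad\text{as } r\to\infty,\ k\to\infty,\ k\ge\varkappa(r).$$

## 2. LIMES INFERIOR OF A COMPUTABLE SEQUENCE

Formula (1.2) restricts the possible infima. The relevant class of numbers, together with Lemma 2.1 and Proposition 2.2, goes back to X. Zheng and K. Weihrauch [17]. We include the short proofs.

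**Definition 2.1.** *A real number is a $\Sigma_2$ number if it is the limes inferior of a computable sequence of rationals.*

**Lemma 2.1.** *Let $a(r,k)$ be a computable double sequence of rationals, bounded in $k$ for each $r$. If $\inf_ka(r,k)$ tends to a real number $\alpha$ as $r\to\infty$, then $\alpha$ is a $\Sigma_2$ number.*

Proof. Enumerate without repetition the pairs $(r,\lceil r\,a(r,k)\rceil/r)$. Each $r$ occurs in finitely many pairs, and the least second coordinate among them is within $1/r$ of $\inf_ka(r,k)$. So the second coordinates have limes inferior $\alpha$. □

**Proposition 2.1.** *The infimum of every polynomial problem is a $\Sigma_2$ number.*

Proof. Apply Lemma 2.1 to approximations of $\inf(\mathbf P^k_r)$ with error at most $1/r$, and use (1.2). □

Let $W_1,W_2,\dots$ be a standard numbering of the recursively enumerable subsets of $\mathbb Z$.

**Proposition 2.2.** *Some $\Sigma_2$ number is not the limit of any computable sequence of rationals.*

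Proof. Let $\alpha$ be the sum of $4^{-\nu}$ over the $\nu$ for which $W_\nu$ is finite. Let $a(r,k)$ be the sum of $4^{-\nu}$ over the $\nu\le r$ for which $k$ steps of the enumeration of $W_\nu$ produce at most $r$ elements. By Lemma 2.1, $\alpha$ is a $\Sigma_2$ number. Its digits in base 4 are 0 or 1, so each digit can be read off from any sufficiently good approximation. If $\alpha$ were a computable limit, the set $\{\nu;\ W_\nu\text{ finite}\}$ would thus be $\Delta^0_2$. But this set is $\Sigma^0_2$-complete; see [14]. □

## 3. UNCOMPUTABILITY OF THE INFIMUM AND OF THE STABILITY CONDITION

For the Schrödinger system, Proposition 2.1 is the only restriction.

**Theorem 3.1.** *There is an integer $m$ with the following property. A real number is the infimum of a polynomial problem for the system $(\mathbf S)$ with $m$ components if and only if it is a $\Sigma_2$ number. The problem can be chosen so that some control satisfies the constraints exactly.*

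The proof is given in Sec. 4.

**Corollary 3.1.** *There is a polynomial problem for $(\mathbf S)$ such that no computable sequence of rationals converges to $\inf(\mathbf P)$. No function $\varkappa$ satisfying (1.4) for this problem is bounded above on the positive integers by a computable function.*

Proof. The first assertion follows from Theorem 3.1 and Proposition 2.2. Suppose $\varkappa\le\varkappa'$ with $\varkappa'$ computable. Then approximations of $\inf(\mathbf P_r^{\varkappa'(r)+r})$ with error $1/r$ form a computable sequence converging to $\inf(\mathbf P)$, a contradiction. □

For the hyperbolic system we use no constraints other than $v\in X$.

**Theorem 3.2.** *There is an algorithm which assigns to every Turing machine a polynomial functional $f$ for $(\mathbf H)$, with $P$ and $Q$ convex in $z$, such that $\inf f(X)\le0$ if the machine halts and $\inf f(X)\ge1$ if it does not.*

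The proof occupies Sec. 5.

**Corollary 3.2.** *For the polynomial functionals $f$ of the system $(\mathbf H)$ with $P$ and $Q$ convex in $z$, no algorithm computes $\inf f(X)$ from $f$ with error at most $1/3$. Nor does any algorithm find a level $k$ with $\inf f(X^k)\le\inf f(X)+1/3$.*

Proof. By Theorem 3.2 and Proposition 1.1, either algorithm would solve the halting problem. □

## 4. PLANE WAVES AND DIOPHANTINE SETS

By the theorem of Davis, Putnam, Robinson and Matiyasevich [10], every recursively enumerable subset of $\mathbb Z^2$ is a projection of the set of integer zeros of a polynomial with integer coefficients. Apply this to $\{(\nu,k);\ k\in W_\nu\}$, and introduce a new unknown for every intermediate result in the evaluation of the polynomial. Products reduce to squares, because $2ab=(a+b)^2-a^2-b^2$. Further, $b=a^2$ is equivalent to $(2a)^2+(b-1)^2=(b+1)^2$. We obtain one finite system of equations in $k_1,\dots,k_m$, each having one of the forms

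$$(4.1)\qquad k_a+k_b=k_c,\qquad\qquad k_a^2+k_b^2=k_c^2,$$

such that $k\in W_\nu$ if and only if the system has an integer solution with $k_1=1$, $k_2=\nu$, $k_3=k$. This fixes $m$.

Proof of Theorem 3.1. Necessity is Proposition 2.1. Conversely, let $\alpha=\liminf\alpha_j$ with a computable rational sequence $\alpha_j$. Take an integer $R>|\alpha|$. After truncation we may assume $|\alpha_j|\le R$. By Weyl's theorem the numbers $2\pi k^2$ are equidistributed modulo 1. So we can compute integers $0<n_1<n_2<\cdots$ with

$$(4.2)\qquad |R\cos(4\pi^2n_j^2)-\alpha_j|<1/j .$$

Choose $\nu$ with $W_\nu=\{0,n_1,n_2,\dots\}$. The cost will be

$$f(v)=R\ \mathrm{Re}\int z_3(1,x)\,\bar v_3(x)\,dx .$$

Writing $\zeta_j=z_j\bar v_j$, we impose the constraints

$$(4.3)\qquad \int_0^1\!\!\int(|z_j|^2-1)^2\,dx\,dt\le0,\qquad j=1,\dots,m,$$

$$(4.4)\qquad \mathrm{Re}\int v_av_b\bar v_c\,dx\ge1\quad\text{for each linear equation in (4.1)},$$

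$$(4.5)\qquad \mathrm{Re}\int_0^1\!\!\int\zeta_a\zeta_b\bar\zeta_c\,dx\,dt\ge1\quad\text{for each quadratic equation in (4.1)},$$

$$(4.6)\qquad \mathrm{Im}\int(x-\tfrac12)v_1\,dx\le-\tfrac1{10},\qquad \mathrm{Re}\int v_1^\nu\,\bar v_2\,dx\ge1,$$

$$(4.7)\qquad \int(x-\tfrac12)v_3\,dx=0 .$$

The last one stands for four real inequalities. All the functionals conform to Definition 1.1.

Consider first plane waves $v_j=c_je(k_jx)$ with $|c_j|=1$. They belong to $X$, and

$$\zeta_j=\exp(-4\pi^2ik_j^2t),\qquad f(v)=R\cos(4\pi^2k_3^2).$$

The integral in (4.4) vanishes unless $k_a+k_b=k_c$. The integral in (4.5) has modulus at most $1/2\pi^2$ unless $k_a^2+k_b^2=k_c^2$. The integral of $(x-\frac12)e(kx)$ is $0$ for $k=0$ and $1/(2\pi ik)$ otherwise. Since $1/4\pi<1/10<1/2\pi$, plane waves which violate (4.4)–(4.6) by less than $1/100$ satisfy (4.1), $k_1=\pm1$ and $k_2=\nu k_1$. The system (4.1) is invariant under a simultaneous change of signs, so for such waves $k_1k_3\in W_\nu$.

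Conversely, each $k\in W_\nu$ yields plane waves with $k_3=k$ and all $c_j=1$ that satisfy (4.3)–(4.6) exactly. For $k=0$ they satisfy (4.7) too. For $k=n_j$ they violate (4.7) by at most $1/(2\pi n_j)$. By (4.2), $\inf(\mathbf P)\le\alpha$.

Now take any sequence of controls along which the violations tend to zero and $f$ tends to $\inf(\mathbf P)$. Consider one component, with Fourier coefficients $c_k$, and put $S=\sum|c_k|^2$. By (1.3), the mean of $(|z_j|^2-1)^2$ over a period equals

$$(S-1)^2+S^2-\sum|c_k|^4\ \ge\ (S-1)^2+S\,(S-\max|c_k|^2).$$

The interval $[0,1]$ contains a period, so (4.3) gives $S\to1$ and $\max|c_k|\to1$. The $L^2$ distance of our controls from the plane waves thus tends to zero. By Proposition 1.1 we may replace them by plane waves. Then eventually $|k_3|\in W_\nu$. By (4.7), each nonzero value of $k_3$ occurs only finitely often. The value $k_3=0$ has cost $R>\alpha$. Hence (4.2) gives $\inf(\mathbf P)\ge\alpha$. □

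## 5. GAMES AND DIFFRACTION

We first state the results to be used. A *game* consists of a finite set of questions $q$, the answer set $A=\{0,1\}^\Lambda$, a rational probability distribution $\mu$ on pairs of questions, and a predicate $D$ with values in $\{0,1\}$. For an array $C(a,b\,|\,q,q')$ put

$$\mathrm{val}\,C=\sum\mu(q,q')\,D(q,q',a,b)\,C(a,b\,|\,q,q').$$

The array is *tracial* if it equals $\tau(\Pi^q_a\Pi^{q'}_b)$. Here $\tau$ is the normalized trace on the $d\times d$ matrices for some $d$, and for each $q$ the $\Pi^q_a$ are orthogonal projections with sum $I$. Let $\mathrm{val}^*$ be the supremum of $\mathrm{val}\,C$ over the tracial arrays.

**Theorem A** (Bowen, Chapman, Vidick [4; Theorem 1.1]). *There is an algorithm assigning a game to every Turing machine so that the following holds. If the machine does not halt, then $\mathrm{val}^*\le1/2$. If it halts, then $\mathrm{val}\,C=1$ for a tracial array with*

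$$(5.1)\qquad \Pi^q_a=\prod_{i=1}^\Lambda\tfrac12\big(I+(-1)^{a_i}\sigma_{q,i}\big),$$

*where for each $q$ the $\sigma_{q,i}$ are commuting signed permutation matrices with square $I$.*

In [4] the length of an answer may depend on the question. We equalize the lengths by adding bits which $D$ ignores, with $\sigma_{q,i}=I$.

**Theorem B** (Vidick [15]). *There are absolute constants $K\ge1$ and $0<c\le1$ with the following property. Let $\psi$ be an operator of Hilbert–Schmidt norm one on a separable Hilbert space. For each $q$ let $(E^q_a)$ and $(\tilde E^q_a)$ be families of positive operators with sum $I$, and put $C(a,b\,|\,q,q')=\mathrm{Tr}(\psi^*E^q_a\psi\tilde E^{q'}_b)$. If $\sum_{a\ne b}C(a,b\,|\,q,q)\le\eta$ for all $q$, then $\mathrm{val}\,C\le\mathrm{val}^*+K\eta^c$.*

In [15] such an array is approximated, in the $\mu$-averaged $\ell^1$ distance, by a convex combination of tracial arrays. The setting there is finite-dimensional. One reduces to it by truncating the singular value decomposition of $\psi$, dilating the families to projections, and symmetrizing $\mu$.

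We shall also use the Powers–Størmer inequality [12]: $\|Y-Y'\|_{HS}^2\le\|Y^2-Y'^2\|_1$ for positive Hilbert–Schmidt operators, where $\|\cdot\|_1$ is the trace norm.

A function $\varphi(x,y)$ in $L^2(\mathbb T^2)$ will be identified with the integral operator having this kernel, so that $\|\varphi\|$ is its Hilbert–Schmidt norm. The *$x$-defect* of a pair $(\varphi,\varphi')$ is $\|\varphi^*\varphi-\varphi'^*\varphi'\|_1$, and its *$y$-defect* is $\|\varphi\varphi^*-\varphi'\varphi'^*\|_1$. An isometry acting in $x$ does not change $\varphi^*\varphi$. This is what will allow a wave equation without $y$-derivatives to certify that an $x$-defect is small.

For even $n$ let $G_n$ be the unitary operator on $L^2(\mathbb T)$ which multiplies $e(\nu x)$ by $e(-\nu^2/2n)$. We call a pair $(\varphi,\varphi')$ *$x$-linked* by $G_n$ if $G_n(m\varphi)=m'\varphi'$ for some measurable functions $m(x)$, $m'(x)$ of modulus one, with $G_n$ acting in $x$. We define *$y$-linked* pairs in the same way. The next lemma expresses the fractional Talbot effect (cf. [2]).

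**Lemma 5.1.** *Let $n$ be even.*

i) *Identify the kernels that are constant on the grid squares of side $1/n$ with the $n\times n$ matrices of their values, and let $F(u',u)=n^{-1/2}e(-uu'/n)$. If $\varphi'=\Theta'F\Theta\varphi$ with diagonal unitary matrices $\Theta,\Theta'$, then $(\varphi,\varphi')$ is $x$-linked by $G_n$.*

ii) *For $h\in L^2(\mathbb T^3)$ and a positive integer $N$ put $h^N=e(N^2ns)\,h(s,Nx,Ny)$. Let $(z_4,z_5)$ solve the second line of $(\mathbf H)$ with initial value $(h^N,0)$. Then $\sup_t\|z_5(t)\|\to0$ and $\|z_4(1)-(G_nh)^N\|\to0$ as $N\to\infty$, with $G_n$ acting in $x$.*

Proof. The function $l\mapsto e(l^2/2n)$ is $n$-periodic. Completing the square gives

$$\sum_{l\bmod n}e(l^2/2n)\,e(-l\nu/n)=\gamma\,e(-\nu^2/2n),$$

and $|\gamma|=n^{1/2}$ by Parseval's identity. So $G_n$ is a combination of translations by multiples of $1/n$, and on step functions it has the matrix $\gamma^{-1}e((u'-u)^2/2n)$. This is $F$ multiplied on both sides by diagonal unitary matrices, which proves i).

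A Fourier mode of $h$ with frequencies $j$ in $s$ and $\nu$ in $x$ becomes a mode of $h^N$ with frequencies $\sigma=N^2n+j$ and $N\nu$. Put $\varrho=(\sigma^2+N^2\nu^2)^{1/2}$. In $z_4(t)$ and $z_5(t)$ this mode is multiplied respectively by

$$\cos2\pi\varrho t-i(\sigma/\varrho)\sin2\pi\varrho t\qquad\text{and}\qquad-i(N\nu/\varrho)\sin2\pi\varrho t .$$

Both factors have modulus at most one. As $N\to\infty$ we have $\sigma/\varrho\to1$, $N\nu/\varrho\to0$ and $\varrho-\sigma\to\nu^2/2n$. Since $\sigma$ is an integer, ii) follows by dominated convergence. □

Next we turn a game into a question about finitely many kernels. It is essential that no constant depends on the dimension $d$ in (5.1).

**Lemma 5.2.** *From a game one can compute positive integers $M$ and $L$, linear forms $\lambda_l,\lambda'_l$ $(1\le l\le2L)$ on $\mathbb C^M$ with coefficients in $\mathbb Z[i]$, a real quadratic form $\omega$ on $\mathbb C^M$ with rational coefficients, and a rational $\delta>0$, with the following properties. For $\Phi\in L^2(\mathbb T^2;\mathbb C^M)$ put $W(\Phi)=\int\omega(\Phi)$, and give the pair $(\lambda_l\Phi,\lambda'_l\Phi)$ the direction $x$ if $l\le L$ and the direction $y$ if $l>L$.*

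i) *If $\mathrm{val}^*\le1/2$ and every pair has defect at most $\delta\|\Phi\|^2$ in its direction, then $W(\Phi)\le0$.*

ii) *If the value $1$ is attained by projections of the form (5.1), then there are an even $n$ and a $\Phi=(\varphi_1,\dots,\varphi_M)$ such that every pair is linked by $G_n$ in its direction, and*

$$W(\Phi)\ge\tfrac14,\qquad\|\Phi\|^2\le M,\qquad\sum_j\int|\varphi_j|^4\le9M .$$

Proof. Among the coordinates of $\Phi$ we take a kernel $\psi$ and kernels $\psi^q_a$ for all $q$ and all $a\ne0$. We define $\psi^q_0$ by $\sum_a\psi^q_a=\psi$. Further, for each $q$, each $a\neq b$, each $\theta\in\{1,i\}$ and each of the two directions, we take two auxiliary coordinates $\chi^+,\chi^-$ and the three pairs

$$(5.2)\qquad(\chi^+,\psi^+),\quad(\chi^+,\chi^-),\quad(\chi^-,\psi^-),\qquad\text{where }\psi^\pm=\psi^q_a\pm\theta\psi^q_b .$$

This defines $M$, $L$ and the linear forms. We define $\omega$ by

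$$W(\Phi)=\mathrm{val}\big(\mathrm{Re}\langle\psi^q_a,\psi^{q'}_b\rangle\big)-\tfrac12\|\psi\|^2-\tfrac1{4M}\|\Phi\|^2 .$$

To prove i), we may assume $\|\Phi\|=1$. Fix $q$ and omit it from the notation. With $Y=\psi_a^*\psi_b$, the $x$-defects of (5.2) give $2\|\theta Y+\bar\theta Y^*\|_1\le3\delta$. Using both values of $\theta$, and then both directions, we get

$$(5.3)\qquad\|\psi_a^*\psi_b\|_1\le2\delta,\qquad\|\psi_a\psi_b^*\|_1\le2\delta\qquad(a\ne b).$$

Let $H=L^2(\mathbb T)$, and let $R:H^A\to H$ be the row operator with entries $\psi_a$. Write its polar decomposition as $R=V|R|$. Let $Q_a$ be the coordinate projections of $H^A$ and let $\iota h=(h,\dots,h)$. Then $\psi=R\iota$ and $\psi_a=RQ_a\iota$.

By (5.3) and the Powers–Størmer inequality, $|R|$ is within $|A|(2\delta)^{1/2}$ of the diagonal operator with entries $|\psi_a|$, in the Hilbert–Schmidt norm. This diagonal operator commutes with $Q_a$. Put $E_a=VQ_aV^*$. Then $E_a\psi-\psi_a=V(Q_a|R|-|R|Q_a)\iota$, and therefore

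$$\|E_a\psi-\psi_a\|\le\varepsilon_0:=3|A|^{3/2}\delta^{1/2}.$$

The operator $I-VV^*$ is positive and annihilates the range of $\psi$. After adding it to one of the $E_a$ we have $\sum E_a=I$. The same construction for the adjoints gives $\tilde E_a$ with $\|\psi\tilde E_a-\psi_a\|\le\varepsilon_0$.

Assume $\varepsilon_0\le1$. The entries of $C(a,b\,|\,q,q')=\langle E^q_a\psi,\psi\tilde E^{q'}_b\rangle$ are within $3\varepsilon_0$ of $\langle\psi^q_a,\psi^{q'}_b\rangle$. By (5.3), $\sum_{a\ne b}C(a,b\,|\,q,q)\le4|A|^2\varepsilon_0$. Apply Theorem B to $\psi/\|\psi\|$ and use $\|\psi\|\le1$. This gives

$$\mathrm{val}\,C\le\tfrac12\|\psi\|^2+K(4|A|^2\varepsilon_0)^c,$$

which is trivially true also if $\psi=0$. Hence

$$W(\Phi)\le3|A|^2\varepsilon_0+K(4|A|^2\varepsilon_0)^c-1/4M .$$

As $K$ and $c$ are absolute constants, we can compute a $\delta$ making the right-hand side negative.

We turn to ii). By doubling all the matrices we may assume $d$ even. Put $n=d^2$. Let $J$ be the $n\times d$ matrix with $J(u,k)=1$ if $u\equiv k\pmod d$ and $J(u,k)=0$ otherwise, so that $J^*J=dI$. We claim that for every signed permutation matrix $\sigma$ there are diagonal unitary matrices $\Theta,\Theta'$ with

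$$(5.4)\qquad J\sigma=\Theta'F\Theta J .$$

This is a discrete form of the rearrangement of an image by two phase masks; cf. [5]. Let $\sigma$ send the $k$-th basis vector to plus or minus the $\pi(k)$-th one. For $u=dj+k$ with $0\le j,k<d$, put $\Theta(u,u)=e(j\pi(k)/d)$. Summation over $j$ gives

$$(F\Theta Jh)(u')=e(-ku'/n)\,h(k),\qquad\text{where } k=\pi^{-1}(u'\bmod d).$$

The phase and the sign are absorbed in $\Theta'$, and (5.4) follows.

Let $S_1,S_2$ be diagonal $n\times n$ matrices of independent uniform random signs. For a $d\times d$ matrix $T$ define the kernels

$$K_0(T)=\sqrt d\,(FS_1J)\,T\,(FS_2J)^{\top},$$

$$K_1(T)=\sqrt d\,J\,T\,(FS_2J)^{\top},\qquad K_2(T)=\sqrt d\,(FS_1J)\,T\,J^{\top}.$$

Each of these maps satisfies $\langle K_j(T),K_j(T')\rangle=n^{-2}d^3\,\mathrm{Tr}(T^*T')=\tau(T^*T')$. Put $\psi=K_0(I)$ and $\psi^q_a=K_0(\Pi^q_a)$. With $T^\pm=\Pi^q_a\pm\theta\Pi^q_b$, put $\chi^\pm=K_1(T^\pm)$ in the direction $x$ and $\chi^\pm=K_2(T^\pm)$ in the direction $y$. All the matrices $T$ used here have operator norm at most one. Hence $\|\Phi\|^2\le M$ and $W(\Phi)\ge1-\frac12-\frac14$.

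Since $K_0(T)=FS_1K_1(T)$, the first and third pairs in (5.2) are $x$-linked by Lemma 5.1. For the second pair choose $i$ with $a_i\ne b_i$ and put $\sigma=(-1)^{a_i}\sigma_{q,i}$. Then $\sigma T^+=T^-$, and (5.4) shows that this pair is $x$-linked too. The matrices $T^\pm$ are symmetric, so the direction $y$ follows by transposition.

Every entry of $K_j(T)$ is a linear form in one sign vector or a bilinear form in the two. Its mean square is $\tau(T^*T)$ for $j=0$, and the squared length of a row or a column of $T$ for $j=1,2$. In each case it is at most one. Khintchine's inequality $\mathbb E|\sum\pm c_u|^4\le3(\sum|c_u|^2)^2$, used once or twice together with Minkowski's inequality, bounds the fourth moment of each entry by 9. So some choice of signs gives $\sum_j\int|\varphi_j|^4\le9M$. □

Proof of Theorem 3.2. Apply Lemma 5.2 to the game from Theorem A. Take an integer $b\ge1$ which bounds the norms of all $\lambda_l,\lambda_l'$ and satisfies

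$$|\omega(\zeta)-\omega(\zeta')|\le b\,(|\zeta|+|\zeta'|)\,|\zeta-\zeta'| .$$

Put $\gamma_2=1440\,b^3L^3/\delta^2$, and choose a rational $\varepsilon\in(0,1)$ with

$$(5.5)\qquad b(2M+1)\varepsilon+8\gamma_2b^2\varepsilon^2\le\tfrac1{16}.$$

The single control $v_1$ will encode all $M$ kernels. Let $\Gamma:B\to\mathbb C^M$ be a continuous piecewise affine function of the real part, with rational nodes, whose range comes within $\varepsilon/2$ of every point with all coordinates of modulus at most $6M/\varepsilon$. Take a rational $\rho>0$ with $\rho b|\Gamma|\le1$.

The variable $s$ will select the pair to be tested. For $l\le L$ let $\beta_l=\beta_{L+l}$ be the tent function of height one on $[(l-1)/L,l/L]\subset\mathbb T$. Then $|\beta_l'|\le2L$ and $\int\beta_l^4=1/5L$. Define functions of $(\xi,v)$ by

$$p_4=\rho\,e(\mathrm{Re}\,v_2)\sum_{l\le L}\beta_l(s)\,\lambda_l\Gamma(v_1),\qquad p_4'=\rho\,e(\mathrm{Im}\,v_2)\sum_{l\le L}\beta_l(s)\,\lambda'_l\Gamma(v_1).$$

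Define $p_6,p_6'$ in the same way with $v_3$ and $l>L$, and put $p_5=p_5'=p_7=p_7'=0$. Let $\mathcal E_1,\mathcal E_2\ge0$ be given by

$$\mathcal E_1^2=\sum_{j=1}^3\int_0^1\|z_j(t)-v_j\|^2dt,$$

$$\mathcal E_2^2=\sum_{j=4}^7\big(\|v_j-p_j\|^2+\|z_j(1)-p_j'\|^2\big)+\int_0^1\big(\|z_5(t)\|^2+\|z_7(t)\|^2\big)dt .$$

With a constant $\gamma_1$ to be fixed below, put

$$f_0(v)=-\int\omega(\Gamma(v_1))\,d\xi+\gamma_1\mathcal E_1^2+\gamma_2\rho^{-2}\mathcal E_2^2 .$$

*Suppose that the machine does not halt,* and let $v\in X$. Let $\tilde v_1,\tilde v_2,\tilde v_3$ be the means of $v_1,v_2,v_3$ over $s,y,x$, respectively. The transport equations give $\mathcal E_1^2=2\sum_{j\le3}\|v_j-\tilde v_j\|^2$. Put $\Phi=\Gamma(\tilde v_1)$, a function of $(x,y)$. Let $\tilde p_j,\tilde p_j'$ be the functions $p_j,p_j'$ evaluated at $\tilde v_1,\tilde v_2,\tilde v_3$. From the Lipschitz constants we can compute a rational $C_1>0$ such that

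$$\|p_j-\tilde p_j\|,\ \|p'_j-\tilde p'_j\|\le\rho C_1\mathcal E_1,\qquad\Big|\int\omega(\Gamma(v_1))\,d\xi-W(\Phi)\Big|\le C_1\mathcal E_1 .$$

Fix $l\le L$ and put $Z=(z_4,z_5)$. Let $U$ be the solution operator at time 1 of the second line of $(\mathbf H)$. It is unitary and acts in the variables $(s,x)$ only. The function $\beta_l(s-t)Z$ solves the same equations with the right-hand side $(0,-2\beta_l'(s-t)z_5)$. By Duhamel's formula,

$$(5.6)\qquad\|\beta_lZ(1)-U(\beta_lZ(0))\|\le4L\mathcal E_2 .$$

Moreover, $Z(0)$ and $Z(1)$ are within $\mathcal E_2+\rho C_1\mathcal E_1$ of $(\tilde p_4,0)$ and $(\tilde p_4',0)$, respectively.

Since $\tilde v_2$ does not depend on $y$, the formula

$$\mathcal Ih=\big((5L)^{1/2}\beta_l(s)^2\,e(\mathrm{Re}\,\tilde v_2(s,x))\,h(x),\ 0\big)$$

defines an isometry of $L^2(\mathbb T)$ into $L^2(\mathbb T^2;\mathbb C^2)$. Define $\mathcal I'$ likewise with $\mathrm{Im}\,\tilde v_2$. Then $\beta_l\cdot(\tilde p_4,0)=\rho(5L)^{-1/2}\mathcal I\lambda_l\Phi$, and similarly with primes. So (5.6) yields

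$$\|U\mathcal I\lambda_l\Phi-\mathcal I'\lambda_l'\Phi\|\le\eta:=(5L)^{1/2}\big(6L\rho^{-1}\mathcal E_2+2C_1\mathcal E_1\big).$$

For Hilbert–Schmidt operators, $\|Y^*Y-Y'^*Y'\|_1\le(\|Y\|+\|Y'\|)\|Y-Y'\|$. As $U\mathcal I$ and $\mathcal I'$ are isometries, the $x$-defect of the $l$-th pair is at most $2b\|\Phi\|\eta$. The third line of $(\mathbf H)$ gives the same bound for the $y$-defects when $l>L$.

If $2b\eta\le\delta\|\Phi\|$, then $W(\Phi)\le0$ by Lemma 5.2 i). Otherwise $W(\Phi)\le b\|\Phi\|^2\le4b^3\eta^2/\delta^2$. In both cases

$$W(\Phi)\le\gamma_2\rho^{-2}\mathcal E_2^2+C_2\mathcal E_1^2,\qquad C_2=160\,b^3LC_1^2/\delta^2 .$$

We now fix $\gamma_1=C_2+8C_1^2$, a number computed from the game alone. Then

$$(5.7)\qquad f_0(v)\ge8C_1^2\mathcal E_1^2-C_1\mathcal E_1\ge-\tfrac1{32}\qquad\text{for all }v\in X .$$

*Suppose that the machine halts.* Take $n$ and $\Phi$ from Lemma 5.2 ii), with $G_n(m_l\lambda_l\Phi)=m_l'\lambda_l'\Phi$ for all $l$. Replace each coordinate of $\Phi$ by zero where its modulus exceeds $6M/\varepsilon$. By the fourth-moment bound, this changes $\Phi$ by at most $\varepsilon/2$ in norm. Hence there is a measurable $\ell:\mathbb T^2\to[-1,1]$ such that $\Phi'=\Gamma(\ell)$ satisfies $\|\Phi'-\Phi\|\le\varepsilon$. In particular, $W(\Phi')\ge\frac14-b(2M+1)\varepsilon$. The functions

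$$h=\rho\sum_{l\le L}\beta_l\,m_l\,\lambda_l\Phi',\qquad h'=\rho\sum_{l\le L}\beta_l\,m'_l\,\lambda'_l\Phi'$$

satisfy $\|G_nh-h'\|\le2\rho b\varepsilon$.

For a positive integer $N$ put $v_1=\ell(Nx,Ny)$. Choose $v_2(s,x)$ with real and imaginary parts in $[0,1)$ so that, for $(l-1)/L\le s<l/L$,

$$e(\mathrm{Re}\,v_2)=e(N^2ns)\,m_l(Nx),\qquad e(\mathrm{Im}\,v_2)=e(N^2ns)\,m'_l(Nx).$$

Choose $v_3(s,y)$ likewise from $m_{L+l}$ and $m'_{L+l}$. Finally put $v_j=p_j$ for $j=4,\dots,7$. Then $v\in X$ by the choice of $\rho$, and $\mathcal E_1=0$.

In the notation of Lemma 5.1 we have $p_4=h^N$ and $p_4'=(h')^N$. That lemma and its analogue for $(z_6,z_7)$ give $\limsup_N\mathcal E_2^2\le8\rho^2b^2\varepsilon^2$. Also $\int\omega(\Gamma(v_1))\,d\xi=W(\Phi')$. By (5.5),

$$(5.8)\qquad\inf f_0(X)\le-\tfrac14+\tfrac1{16}=-\tfrac3{16}.$$

It remains to make the integrands polynomial. The functions $\omega\circ\Gamma$, $p_j$ and $p_j'$ are computable on $[0,1]^3\times B^7$ and have known Lipschitz constants. So we can compute uniform approximations to them by polynomials with rational coefficients, for example by rounding Bernstein polynomials. Since $\|z(1)\|^2\le14$ on $X$, we can do this so accurately that the resulting functional $f_1$ satisfies $|f_1-f_0|\le1/64$ on $X$. It conforms to Definition 1.1, and its integrands are convex in $z$. By (5.7) and (5.8), $f=8f_1+11/8$ has the required properties. □

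## 6. MISCELLANEOUS REMARKS

**Remark 6.1.** By Proposition 1.1, our problems satisfy the Hölder conditions of [13; Example 4.1], and we commit no error in evaluating $f$ and $g$. The only hypothesis of that example which fails is the uniform approximation of $X$ by the sets $X^k$ in norm, i.e. [13; (4.20)]. Corollary 3.1 shows that without it the power function $\varkappa$ cannot in general be replaced by any computable function.

**Remark 6.2.** Tolerance is essential to the problem of Sec. 4. Its exactly feasible controls are plane waves with $k_3=0$, so its infimum without tolerance is the integer $R$. The uncomputable quantity is the gap $R-\alpha$ between the two infima.

**Remark 6.3.** The polynomial functionals form a countable family of bounded functions on $X$. They therefore generate a precompact uniformity with a countable base. Its completion is a metrizable compactification to which all these functionals extend continuously, as with the relaxed controls in [13; Example 6.2]. For $(\mathbf H)$ this precompactness is not effective. No algorithm produces, from a polynomial functional $f$ and a rational $\varepsilon>0$, finitely many rational step controls whose values under $f$ are $\varepsilon$-dense in $f(X)$. Such an algorithm would contradict Corollary 3.2.

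**Remark 6.4.** Both constructions use a system of equations and control of the initial state, and the second also uses the anisotropy of $(\mathbf H)$. We have not proved corresponding statements for one scalar equation, for the isotropic wave equation, or for distributed controls. We also do not know whether Theorem 3.1 holds for $(\mathbf H)$.

## References

[1] *A. Adler:* Some recursively unsolvable problems in analysis. Proc. Amer. Math. Soc. 22 (1969), 523–526.

[2] *M. V. Berry, S. Klein:* Integer, fractional and fractal Talbot effects. J. Modern Optics 43 (1996), 2139–2164.

[3] *D. I. Bondar, A. N. Pechen:* Uncomputability and complexity of quantum control. Sci. Rep. 10 (2020), 1195.

[4] *L. Bowen, M. Chapman, T. Vidick:* The Aldous–Lyons Conjecture II: Undecidability. Preprint, arXiv:2501.00173.

[5] *O. Bryngdahl:* Geometrical transformations in optics. J. Opt. Soc. Amer. 64 (1974), 1092–1099.

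[6] *A. C. Hansen:* On the Solvability Complexity Index, the $n$-pseudospectrum and approximations of spectra of operators. J. Amer. Math. Soc. 24 (2011), 81–124.

[7] *R. G. Jeroslow:* There cannot be any algorithm for integer programming with quadratic constraints. Oper. Res. 21 (1973), 221–224.

[8] *Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen:* MIP\* = RE. arXiv:2001.04383.

[9] *Y. Lee, H. Boche, G. Kutyniok:* Computability of optimizers. IEEE Trans. Inform. Theory 70 (2024), 2967–2983.

[10] *Yu. V. Matiyasevich:* Hilbert's Tenth Problem. MIT Press, Cambridge, Mass., 1993.

[11] *M. B. Pour-El, I. Richards:* The wave equation with computable initial data such that its unique solution is not computable. Adv. Math. 39 (1981), 215–239.

[12] *R. T. Powers, E. Størmer:* Free states of the canonical anticommutation relations. Comm. Math. Phys. 16 (1970), 1–33.

[13] *T. Roubíček:* Constrained optimization: A general tolerance approach. Aplikace matematiky 35 (1990), 99–128.

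[14] *R. I. Soare:* Recursively Enumerable Sets and Degrees. Springer, Berlin, 1987.

[15] *T. Vidick:* Almost synchronous quantum correlations. J. Math. Phys. 63 (2022), 022201.

[16] *K. Weihrauch, N. Zhong:* Is wave propagation computable or can wave computers beat the Turing machine? Proc. London Math. Soc. 85 (2002), 312–332.

[17] *X. Zheng, K. Weihrauch:* The arithmetical hierarchy of real numbers. Math. Logic Quart. 47 (2001), 51–65.

[18] *A. Zygmund:* On Fourier coefficients and transforms of functions of two variables. Studia Math. 50 (1974), 189–201.
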